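# Tight Bounds for Learning against an Arbitrary No-Regret Leader in General-Sum Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Chen (2024) give convergence guarantees for decentralized learning in general-sum Stackelberg games when the leader runs one of two algorithms with added exploration. We determine how far such guarantees extend when the leader is only known to have adversarial regret at most $R$. Play with a UCB follower converges for all such leaders and all games if and only if $R=Te^{-\omega(\sqrt{\log T})}$. Convergence can nevertheless be exponentially slow, whatever the follower does. With $B$ follower actions, leader gap $\gamma$ and follower gap $\Delta$, the worst-case number of rounds away from equilibrium is essentially $R\,(1/\gamma)^{\Theta(\chi)}$. The exponent $\chi$ is $\sqrt{B\log T}/\Delta$ for UCB, $\min\{B,\sqrt B/\Delta\}$ for the best follower with limited information, and $\sqrt B$ for the best follower with noisy side information. The last exponent also governs learning the best manipulation. A single leader witnesses all three lower bounds.

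## 1 Introduction

In a repeated Stackelberg game, the follower can only learn about actions that the leader plays. The leader, in turn, judges each action by the responses of a follower who is still learning. Yu and Chen (2024) show that this loop can keep two UCB learners from reaching equilibrium. They then give the leader extra exploration, through variants of EXP3 and UCB, and obtain convergence times polynomial in the numbers of actions and the inverse gaps. They do so both for a myopic follower and for one who learns to manipulate. Their guarantee for an *arbitrary* no-regret leader (their Proposition 3) requires an omniscient follower.

We ask whether the guarantees for learning followers also extend to arbitrary no-regret leaders. In a decentralized system, the follower cannot choose the leader's algorithm, and the leader need not explore on the follower's behalf.

Table 1 shows the difficulty. The equilibrium is $(a_2,b)$, but $a_2$ looks poor to the leader until the follower finds $b$. A leader can keep its regret small while trying $a_2$ only about $\log^2 t$ times in $t$ rounds. A follower who needs $N$ samples then waits a time exponential in $\sqrt N$.

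| Leader / Follower | hidden response $b$ | any other response |
|---|---|---|
| $a_1$ | $(1-\gamma,\ \le 1/4)$ | $(1-\gamma,\ \le 1/4)$ |
| $a_2$ | $(1,\ 1/2+\Delta)$ | $(0,\ 1/2)$ |

*Table 1: Mean rewards (leader, follower) in the hard games.*

The follower can shorten this wait by making the action attractive while learning about it. How much this helps depends on its information. With **limited information** it sees only its own rewards. With **noisy side information** it also sees the leader's realized rewards. Table 2 summarizes our matching upper and lower bounds. For comparison, an omniscient follower loses only $O(R/\gamma)$ rounds.

| Follower | Target | Exponent $\chi$ in $R\,(1/\gamma)^{\Theta(\chi)}$ |
|---|---|---|
| UCB | equilibrium | $\sqrt{B\log T}/\Delta$ |
| best with limited information | equilibrium | $\min\{B,\sqrt B/\Delta\}$ |
| best with noisy side information | equilibrium or best manipulation | $\sqrt B$ |

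*Table 2: Worst-case number of rounds in which the leader misses the target action (Theorems 2–4).*

Thus convergence itself extends far beyond the two leaders of Yu and Chen, up to a sharp threshold on $R$. Their polynomial convergence times do not extend, even to leaders with regret $O(\sqrt T)$, and no redesign of the follower can restore them.

## 2 Related Work

**Decentralized learning in Stackelberg games.** Bai et al. (2021) study centralized sampling, and Kao et al. (2022) study decentralized learners with a common reward. Donahue et al. (2024) show that the Stackelberg payoffs are unattainable without gap assumptions. They obtain $\tilde\Theta(T^{2/3})$ regret for relaxed benchmarks, using leaders that wait for the follower. The positive results in these works, like those of Yu and Chen for learning followers, prescribe the leader's algorithm. We fix the gaps and take the worst case over leaders.

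**Steering no-regret learners.** Deng et al. (2019) steer a no-regret learner in a known game. Brown et al. (2023) and Zhang et al. (2025) consider simultaneous-move games in which the learner's payoffs are unknown. Brown et al. simulate best-response queries at exponential cost, and show that exponential time can be necessary. The branch $\chi=B$ of our Theorem 3 is an analogue of their result, and our cycling rule follows their idea. The square-root exponents have a different source: our follower must learn from samples that the leader rations.

**Exploration forced by adversarial guarantees.** Our closest technical predecessors concern a single bandit player. Bubeck and Slivkins (2012) sample apparently bad arms sparsely and switch to EXP3.P when a test fails. Our hard leader follows this design. Auer and Chiang (2016) show that strong adversarial guarantees rule out stochastic regret $O(\log^p T)$ for $p<2$. Lemma 2 adapts their change of measure over geometric time scales. They bound expected exploration in a fixed stochastic instance. We need a high-probability convergence bound in an environment that reacts to the player, and we then optimize that environment over followers.

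## 3 Preliminary

The leader has $A\ge2$ actions, the follower has $B\ge2$, and there are $T\ge3$ rounds. In round $t$ the leader plays $a_t$, and the follower sees $a_t$ and plays $b_t$. Rewards in $[0,1]$ are drawn afresh from a law depending on $(a_t,b_t)$, with means $\mu_l(a_t,b_t)$ and $\mu_f(a_t,b_t)$. The leader sees only its own reward.

**No-regret leaders.** An adaptive adversary chooses $r_t\in[0,1]^A$ knowing $a_1,\dots,a_{t-1}$. A leader is *$R$-no-regret* if, against every such adversary,
$$\mathbb E\Big[\Big(\max_a\sum_{t\le T}\big(r_t(a)-r_t(a_t)\big)\Big)^+\Big]\le R .$$
We always assume $R\ge\sqrt T$. For one tuning of EXP3.P and every $\delta\in(0,1)$, the regret is at most $5.15\sqrt{AT\log A}+\sqrt{AT/\log A}\,\log(1/\delta)$ with probability $1-\delta$ (Bubeck and Cesa-Bianchi, 2012, Section 3.2). Hence EXP3.P is $7\sqrt{AT\log A}$-no-regret.

**Targets.** Let $\gamma,\Delta\in(0,1]$. We consider the two target pairs $(a^*,b^*)$ of Yu and Chen, and write $\mu^*=\mu_l(a^*,b^*)$.

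- **Stackelberg equilibrium.** For every $a$, the best response $\mathrm{br}(a)$ beats every other response by at least $\Delta$ in $\mu_f$. We have $b^*=\mathrm{br}(a^*)$, and $\mu_l(a,\mathrm{br}(a))\le\mu^*-\gamma$ for $a\ne a^*$. In their notation, $\Delta_1\ge\Delta$ and $\Delta_2\ge\gamma$.
- **Best manipulation.** Let $v=\max_a\min_b\mu_l(a,b)$. We have $\min_b\mu_l(a,b)\le\mu^*-\gamma$ for $a\neq a^*$. Every pair $(a,b)\ne(a^*,b^*)$ satisfies $\mu_f(a,b)\le\mu_f(a^*,b^*)-\Delta$ or $\mu_l(a,b)\le v-\gamma$. These conditions correspond to their $\Delta_3,\Delta_6\ge\gamma$ and $\Delta_4\ge\Delta$.

The target is the equilibrium unless stated otherwise. We measure convergence by
$$D_t=\#\{s\le t:\ a_s\ne a^*\}.$$
Changing the last action changes regret by at most one, so a regret bound alone cannot give last-iterate convergence.

**Form of the bounds.** For an exponent $\chi$, our upper bounds state that, with probability at least $1-\delta$,
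$$D_T\le\big(R+A\Delta^{-2}\log A\big)\,(2/\gamma)^{C\chi}.\tag{U}$$
Here $\delta\in(0,1/2]$, and $C$ denotes constants depending only on $\delta$. Our lower bounds state that, with probability at least $3/4$,
$$D_T\ge\tfrac12\min\big\{T,\ R\,(1/\gamma)^{c\chi}\big\}.\tag{L}$$
Every claim of (L) has $A=2$ and assumes $\gamma\le1/600$, $\Delta\le1/4$, $C_0\sqrt T\le R\le T$ and $\chi\ge C_0$. The constants $c,C_0>0$ are absolute. When $R\ge A\Delta^{-2}\log A$, the bounds match up to the constant in the exponent and the trivial cap $T$.

## 4 A myopic follower with limited information

### 4.1 Convergence with every no-regret leader

A *mistake* is a round with $b_t\ne\mathrm{br}(a_t)$. Our first result allows mistakes to be timed arbitrarily.

**Theorem 1 (Cost of $N$ mistakes).** *Fix $N\ge1$, any $R$-no-regret leader and any follower. With probability at least $1-\delta$, either the follower makes more than $N$ mistakes against some action, or*
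$$D_T\le\frac{R+AN}{\delta}\,(4/\gamma)^{12\sqrt N}.$$

Appendix A.1 contains the proof.

### 4.2 An auditing leader

The following leader gives all bounds of the form (L). It depends only on $\gamma$, $R$ and $T$.

> **Algorithm 1: Audit**
>
> Let $K=\lfloor(150\gamma)^{-1/2}\rfloor\ge2$, $t_0=0$ and $t_j=\lceil R\rceil K^{j-1}$ for $j\ge1$. Block $j$ consists of the rounds in $(t_{j-1},t_j]$.
>
> 1. In each round of block $j$, independently with probability $h_j=160j/t_j$, play $a_2$. Call such a round a *probe*. Otherwise play $a_1$.
> 2. End the audit if $a_1$ ever returns a reward other than $1-\gamma$.
> 3. Block $j$ *passes* if at least $3j$ of its probes return $0$. End the audit after a block that does not pass.
> 4. Once the audit ends, run a fresh copy of EXP3.P.

**Proposition 1.** *If $\gamma\le1/600$ and $R\ge C_0\sqrt T$, then Audit is $R$-no-regret.*

Appendix A.2 contains the proof.

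### 4.3 A sharp threshold for UCB

The UCB follower treats each leader action separately. It tries each response once, and then maximizes $\hat\mu_f(a,b)+\sqrt{2L/n(a,b)}$. Here $n(a,b)$ counts previous plays, and $L=\log(T/\delta_0)$ for a fixed $\delta_0\in(0,1]$.

**Theorem 2 (Tight exponent for UCB).** *Let $\chi=\sqrt{BL}/\Delta$. The UCB follower satisfies (U) in every game and against every $R$-no-regret leader. Against Audit, it satisfies (L) in some game.*

**Corollary 1 (Threshold for convergence).** *Let $C_0\sqrt T\le R(T)\le T$. With the UCB follower, $D_T/T\to0$ in probability for every game with positive gaps and every sequence of $R(T)$-no-regret leaders if and only if*
$$\frac{\log(T/R(T))}{\sqrt{\log T}}\to\infty .$$

For example, regret $T^{0.99}$ guarantees convergence, while regret $T/\log^{100}T$ does not.

The notion of regret matters. The next result extends the UCB–UCB counterexample of Yu and Chen to a leader whose adversarial *pseudo-regret*, $\max_a\mathbb E\sum_t(r_t(a)-r_t(a_t))$, has the optimal order.

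**Proposition 2.** *There are a $2\times2$ game and a leader with pseudo-regret $O(\sqrt T)$ against every adaptive adversary such that, with the UCB follower, $D_T\ge T-O(\log T)$ with probability $1-O(T^{-2})$.*

These three results are proved in Appendices A.3 and A.4.

## 5 The best follower with limited information

### 5.1 Follower's strategy

Our follower learns in a small random fraction of the rounds. In the other rounds it plays a *placeholder*, a response meant to bring the leader back to the action.

> **Algorithm 2: Learning behind a placeholder**
>
> Let $\varepsilon=\min\{\gamma,\Delta\}/16$, $n=\lceil\varepsilon^{-2}\log(4AB/\delta)\rceil$ and $U=8ABn/(\gamma\delta)$. An action is *known* once each response to it has $n$ exploration samples. Estimates $\hat\mu$ use only these samples.
>
> 1. If $a_t$ is known, play $\arg\max_b\hat\mu_f(a_t,b)$.
> 2. If $a_t$ is unknown, then with probability $\gamma/8$ take its next exploration sample, in round-robin order.
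> 3. If $a_t$ is unknown and no exploration sample is taken, play the placeholder.

Two placeholder rules need only limited information.

- **Cycling.** Let $u_i=\lceil8(R+U)/(\gamma\delta)\rceil\cdot\lceil8/\gamma\rceil^i$. In rounds $(u_{i-1},u_i]$, for $1\le i\le B$, use the $i$-th response. In other rounds use any response.
- **Elimination.** For each action, use its placeholder rounds to run median elimination on the follower's rewards, and then repeat the output. With accuracy $\Delta/2$, this procedure takes $O(B\Delta^{-2}\log(1/\delta))$ samples and finds the best response with probability at least $1-\delta$ (Even-Dar et al., 2006).

### 5.2 Convergence analysis

**Theorem 3 (Tight exponent under limited information).** *Let $\chi=\min\{B,\sqrt B/\Delta\}$. Run Algorithm 2 with cycling if $B\le\sqrt B/\Delta$, and with elimination otherwise. It satisfies (U) in every game and against every $R$-no-regret leader. Conversely, every follower with limited information satisfies (L) against Audit in some game.*

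Appendix B contains the proof. The lower bound allows the follower to know the leader's algorithm and all parameters. With $R=C_0\sqrt T$, it says that at least half of the rounds miss the equilibrium for all horizons $C_0^2\le T\le(1/\gamma)^{2c\chi}$.

## 6 The best follower with noisy side information

### 6.1 Follower's strategy

A follower who sees the leader's rewards can be optimistic on the leader's behalf. Fix an action, and let $X_1,\dots,X_k$ be the leader's rewards in the placeholder rounds with response $b$. For $y\in[0,1)$, put
$$e_b(y)=\max_{\rho\in[0,1]}\sum_{i\le k}\log\Big(1-\rho+\rho\,\frac{1-X_i}{1-y}\Big).$$
This function is nondecreasing in $y$, and $e_b(0)=0$. Let $n_0=\lceil8\gamma^{-2}\log(1/\delta)\rceil$ and $\ell=\log((n_0+1)/\delta)$.

- **Promotion.** Use a response maximizing $I_b=\sup\{y\in[0,1):e_b(y)\le\ell\}$.

This is the empirical KL-UCB index (Honda and Takemura, 2010; Cappé et al., 2013), applied to the other player's rewards. Its level $\ell$ does not depend on $B$, $\Delta$ or $T$.

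For the manipulation target, we also change Step 1 of Algorithm 2. The follower answers each known action $a$ with $\arg\min_b\hat\mu_l(a,b)$. At a deadline $t^*$, specified in Appendix C, it computes
$$\hat v=\max_{a\text{ known}}\min_b\hat\mu_l(a,b).$$
Among pairs with $a$ known and $\hat\mu_l(a,b)\ge\hat v-\gamma/4$, it selects the pair $(\hat a,\hat b)$ with the largest $\hat\mu_f$. From then on it answers $\hat a$ with $\hat b$ and treats other actions as before. This last stage is the FBM strategy of Yu and Chen, applied to estimates.

### 6.2 Convergence analysis

**Theorem 4 (Tight exponent under noisy side information).** *Let $\chi=\sqrt B$, and take either target. Algorithm 2 with promotion satisfies (U) in every game and against every $R$-no-regret leader. Conversely, every follower with noisy side information satisfies (L) against Audit in some game.*

Appendix C contains the proof. Side information removes the follower's gap from the exponent. It still leaves every follower, including the FMUCB algorithm of Yu and Chen, exponentially slower in $\sqrt B$ than an omniscient one.

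## 7 Conclusion

A regret bound of $Te^{-\omega(\sqrt{\log T})}$ is exactly what guarantees convergence with a UCB follower. Polynomial convergence times require more from the leader than small regret, in both information settings. Our exponents are tight up to constant factors. The lower bounds use a leader built for the purpose, so they do not imply that any particular standard algorithm is this slow.

## Appendix A: Proofs for Section 4

### A.1 Proof for Theorem 1

The *outcome* of a round consists of the follower's coin tosses in that round, its response, and both rewards. The *history* lists past leader actions and outcomes. An *environment* specifies, for each history and action $a$, a law $P_t(\cdot\mid a)$ for the next outcome. A game together with a follower is an environment.

Let $m_t(a)$ be the leader's mean reward under $P_t(\cdot\mid a)$, and put
$$S_t(a)=\sum_{s\le t}\big(m_s(a)-m_s(a_s)\big).$$
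We repeatedly use the following fact for $\beta\in(0,1]$: if $k$ numbers are all at least $-1$, and all but $k'$ of them are at least $\beta$, then their sum is at least $\beta k-2k'$.

**Lemma 1.** *For an $R$-no-regret leader, any environment, any action $a$ and any $x>0$, we have $\mathbb P(\max_{t\le T}S_t(a)\ge x)\le2R/x$.*

*Proof.* Let $\tau$ be the first time that $S_t(a)\ge x$, or $T$ if there is none. Consider the following adversary. Up to time $\tau$, it draws an outcome for every action, uses their leader rewards as $r_t$, and appends the outcome of $a_t$ to the history. After $\tau$, it gives zero rewards.

The realized regret against $a$ is $S_\tau(a)+M_\tau$, where $M$ is a martingale whose increments have conditional variance at most $1$. Hence $\mathbb E[S_\tau(a)^+]\le R+\sqrt T\le2R$. Markov's inequality finishes the proof. ∎

The next lemma says that a leader can avoid $a^*$ for long only by collecting much evidence against it.

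**Lemma 2.** *Fix an $R$-no-regret leader, an environment, $\beta\in(0,1]$, $U\ge0$ and $W\ge1$. For each round, let $Q_t$ be a law on outcomes, determined by the history, with $P_t(\cdot\mid a^*)\ll Q_t$. Let $q_t$ be the leader's mean reward under $Q_t$. Call round $t$ exceptional if $a_t\ne a^*$ and $q_t<m_t(a_t)+\beta$. Put*
$$\Lambda_t=\sum_{s\le t:\ a_s=a^*}\log\frac{dP_s(\cdot\mid a^*)}{dQ_s}(\text{outcome of round }s).$$
*With probability at least $1-\delta$, the following holds for all $t\le T$. If the first $t$ rounds include at most $U$ exceptional rounds and $\max_{s\le t}\Lambda_s\le W\log(2/\beta)$, then*
$$D_t\le\frac{R+U}{\delta}\,(2/\beta)^{12\sqrt W}.$$

*Proof.* Let $\kappa=\lceil4/\beta\rceil$ and $s_j=\lceil8(R+U)/(\beta\delta)\rceil\kappa^j$. Let $\tau_0=0$. For $j\ge1$, let $\tau_j$ be the first time that $D_t=s_j$. Let $E_j$ be the event that $\tau_j\le T$ and at most $U$ rounds up to $\tau_j$ are exceptional.

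Let $\mathbb Q^j$ be the law of play when $Q_t$ replaces $P_t(\cdot\mid a^*)$ in rounds $\tau_{j-1}<t\le\tau_j$. In this modified environment, on $E_j$,
$$S_{\tau_j}(a^*)\ge\beta s_j-2(s_{j-1}+U)\ge\beta s_j/4 .$$
Lemma 1 gives $\mathbb Q^j(E_j)\le8R/(\beta s_j)\le\delta\kappa^{-j}$.

On histories up to $\tau_j$, the density of $\mathbb P$ with respect to $\mathbb Q^j$ is $\exp(\Lambda_{\tau_j}-\Lambda_{\tau_{j-1}})$. Therefore
$$\mathbb P\big(E_j\text{ and }\Lambda_{\tau_j}-\Lambda_{\tau_{j-1}}\le j\log(2/\beta)\big)\le(2/\beta)^j\delta\kappa^{-j}\le\delta2^{-j}.$$
With probability at least $1-\delta$, none of these events occurs.

Assume this, and let $t$ satisfy the two hypotheses. Put $J=\lceil\sqrt{2W}\rceil$. If $\tau_J\le t$, then $E_1,\dots,E_J$ all hold, so $\Lambda_{\tau_J}>\frac12J^2\log(2/\beta)\ge W\log(2/\beta)$. This contradicts the second hypothesis. Hence
$$D_t<s_J\le\frac{9(R+U)}{\beta\delta}\Big(\frac5\beta\Big)^J\le\frac{R+U}{\delta}\Big(\frac2\beta\Big)^{4+3J},$$
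and $4+3J\le12\sqrt W$. ∎

*Proof of Theorem 1.* Define $Q_t$ as follows. Draw an outcome from $P_t(\cdot\mid a^*)$. If it is a mistake, overwrite the leader's reward by $1$ with probability $1-\gamma/2$.

Then $q_t\ge\mu^*-\gamma/2$. The density $dP_t/dQ_t$ is at most $2/\gamma$ on mistakes and equals $1$ elsewhere. With $\beta=\gamma/2$, every exceptional round is a mistake, provided the follower's response to each action is determined by the history. We ensure this by drawing all of the follower's coins in advance and including them in the initial history. Now apply Lemma 2 with $U=AN$ and $W=N$. ∎

### A.2 Proof for Proposition 1

For large $C_0$ we have $t_1\ge160$, so every $h_j\le1$. Let $\tau\le T$ be the last round of the audit, and let $\Pi$ be the number of probes. At most $\log_2T+2$ blocks begin, so $\mathbb E\Pi\le160(\log_2T+2)^2=O(\sqrt T)$.

During the audit, the regret against $a_1$ is at most $\Pi$. The leader collects at least $(1-\gamma)\tau-\Pi-1$. Its regret against $a_2$ is therefore at most
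$$\Pi+1+(\gamma\tau-Z)^+,$$
where $Z$ counts the rounds $t\le\tau$ with $r_t(a_2)=0$.

Let $F_j$ be the event that block $j$ passes while containing at most $k=\lfloor\gamma t_{j+1}\rfloor$ such zero rounds. The adversary fixes $r_t$ before the coin of round $t$ is tossed. Hence the number of probes among the first $k$ zero rounds of the block is stochastically dominated by $\mathrm{Bin}(k,h_j)$. It follows that
$$\mathbb P(F_j)\le\Big(\frac{e\,k\,h_j}{3j}\Big)^{3j}\le(150\gamma K)^{3j}\le K^{-3j}.$$

If $\tau$ lies in block $1$, then $\gamma\tau\le\gamma t_1$. If $\tau$ lies in block $j+1$, then block $j$ passed, so $(\gamma\tau-Z)^+\le\gamma t_{j+1}\mathbf 1_{F_j}$. Thus
$$\mathbb E(\gamma\tau-Z)^+\le\gamma t_1\Big(1+\sum_{j\ge1}K^{-2j}\Big)\le2\gamma\lceil R\rceil .$$
EXP3.P adds $O(\sqrt T)$. The total is $O(\sqrt T)+2\gamma\lceil R\rceil$, which is at most $R$ for large $C_0$. ∎

### A.3 Proof for Theorem 2 and Corollary 1

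All games in our lower bounds give the leader the deterministic rewards of Table 1. In such a game, Step 2 of Audit never applies. Block $j$ passes exactly when at least $3j$ of its probes are answered by responses other than the hidden one.

Toss the coins of Audit in advance for all blocks. Let $\mathcal G$ be the event that, for every $j$, block $j$ schedules between $40j$ and $320j$ probes. On $\mathcal G$, the first $J$ blocks contain at most $320J^2$ probes.

**Lemma 3.** *We have $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal G$, if none of the first $J$ blocks ends the audit, then $D_T\ge\frac12\min\{T,RK^J\}$.*

*Proof.* The expected number of probes in block $j$ lies in $[80j,160j]$. Chernoff bounds give $\mathbb P(\mathcal G^c)\le\sum_j(e^{-10j}+e^{-160j/3})<0.01$.

Under the hypothesis, the audit lasts at least $\min\{T,t_{J+1}\}\ge\min\{T,RK^J\}\ge R$ rounds. At most $320(\log_2T+2)^2\le R/2$ of them are probes. ∎

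Since $\log K=\Omega(\log(1/\gamma))$, we obtain (L) whenever the hypotheses of Lemma 3 hold with probability at least $3/4$ for some $J=\Omega(\chi)$.

**Lemma 4.** *Suppose that UCB deterministically receives $\Delta$ from $b_1$ and $0$ from every other response. Let $N_0=(B-1)L/(2\Delta^2)$. Any $k$ consecutive plays among its first $N_0$ include at least $(k-10)/9$ plays of responses other than $b_1$.*

*Proof.* After initialization, the indices of the chosen responses are nonincreasing. Before each of the first $N_0$ plays, some response other than $b_1$ has count at most $L/(2\Delta^2)$. So each chosen index is at least $2\Delta$.

Remove the initialization plays from the stretch. At most one of them is $b_1$, so the claim is immediate if nothing remains. Otherwise, let the remaining chosen indices run from $y'$ down to $y\ge2\Delta$, and put $w=2L(y^{-2}-y'^{-2})$.

Response $b_2$ is played once for each integer $i$ with $y<\sqrt{2L/i}<y'$, hence at least $w-1$ times. Response $b_1$ is played at most
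$$2L\big((y-\Delta)^{-2}-(y'-\Delta)^{-2}\big)+1\le8w+1$$
times, because $(s-\Delta)^{-3}\le8s^{-3}$ for $s\ge2\Delta$. If $k'$ plays of the original stretch differ from $b_1$, then $k-k'\le8(k'+1)+2$, as claimed. ∎

*Proof of Theorem 2.* By Hoeffding's inequality, all the follower's confidence intervals are valid except with probability $2AB/T^3$. When they are valid, each wrong response to each action is played at most $8L/\Delta^2+1$ times. Theorem 1 with $N=9BL/\Delta^2$ and confidence $\delta/2$ gives (U), provided $2AB/T^3\le\delta/2$. Otherwise $T<(4AB/\delta)^{1/3}$, and (U) is trivial.

For (L), let the hidden response be $b_1$, and give the follower the rewards of Lemma 4 at both leader actions. Take $J=\lfloor\sqrt{N_0/320}\rfloor$. On $\mathcal G$, every completed block $j\le J$ has at least $(40j-10)/9\ge3j$ wrong answers, so it passes. Lemma 3 applies. ∎

*Proof of Corollary 1.* For a fixed game and fixed $\delta$, (U) reads $D_T\le Re^{O(\sqrt{\log T})}$. This proves sufficiency.

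Conversely, suppose that $\log(T/R)\le H\sqrt{\log T}$ along a subsequence, for some constant $H$. Take $B=2$, $\gamma=1/600$, and $\Delta\le1/4$ so small that $c\log(600)/\Delta\ge H$. Along the subsequence, (L) gives $D_T\ge T/2$ with probability at least $3/4$. ∎

### A.4 Proof for Proposition 2

The leader saves up negative regret, an idea taken from Auer and Chiang (2016). Let $T\ge200^2$, and start with a balance $V=\sqrt T$. In each round, probe $a_2$ with probability $100/V$, and otherwise play $a_1$. After a probe with reward $X$, multiply $V$ by $1+(0.95-X)/100$. Switch to EXP3.P if $V<\sqrt T/2$, or if $a_1$ returns a reward other than $0.95$.

Let $\tau\le T$ be the last round before the switch, and let $\Pi$ be the number of probes. Then $\mathbb E\Pi\le200\sqrt T$. Given the past and $r_t$, the expected change of $V$ is $0.95-r_t(a_2)$. Since $V\ge0$,
$$\mathbb E\sum_{t\le\tau}\big(r_t(a_2)-0.95\big)\le\sqrt T .$$
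Up to $\tau$, the leader collects at least $0.95\tau-\Pi-1$, and its regret against $a_1$ is at most $\Pi$. Adding the regret of EXP3.P, the pseudo-regret is $O(\sqrt T)$.

Now use the game from the proof of Theorem 2, with $B=2$, $\gamma=0.05$ and $\Delta=0.01$. Here $N_0=5000L$. By Lemma 4 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, after $k\le N_0$ probes we have
$$\log\frac V{\sqrt T}\ge\frac1{100}\Big(0.95k-\frac{8k+10}9\Big)-\frac k{10^4}\ge\frac k{2000}-0.02 .$$
So the leader does not switch during these probes. After $\lfloor N_0\rfloor$ probes, $V\ge T^3/2$. The probability of any further probe is then at most $200/T^2$. ∎

## Appendix B: Proof for Section 5

**A common event.** Draw in advance separate sequences of exploration rewards and placeholder rewards for every pair. Let $\mathcal E$ be the event that:

1. every estimate from $n$ exploration samples is within $\varepsilon$ of its mean;
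2. the leader plays an unknown action in at most $U$ rounds;
3. $\max_tS_t(a^*)\le2R/\delta$.

Each condition fails with probability at most $\delta$. The first follows from Hoeffding's inequality, and the third from Lemma 1. For the second, there are at most $ABn$ exploration samples, so the expected number of such rounds is at most $8ABn/\gamma$, and Markov's inequality applies.

Here and in Appendix C, the total failure probability is a fixed multiple of $\delta$, which we remove by rescaling $\delta$. Since $\chi\ge\sqrt B$, we also have
$$R+U\le\big(R+A\Delta^{-2}\log A\big)(2/\gamma)^{C\chi}.$$
It therefore suffices to prove $D_T\le(R+U)(2/\gamma)^{C\chi}$. On $\mathcal E$, every known action receives its best response.

**Upper bound with cycling.** We may assume $T\ge u_B$, since otherwise $D_T\le u_B$ suffices. Work on $\mathcal E$, and let $b^*$ be the $i$-th response.

Suppose that $a^*$ is still unknown after round $u_i$. Throughout $(u_{i-1},u_i]$ we have $m_t(a^*)\ge\mu^*-\gamma/8$. All but $U$ of these rounds use a known action, whose mean is at most $\mu^*-\gamma$. Hence
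$$S_{u_i}(a^*)\ge\gamma u_i/2-2(u_{i-1}+U)\ge\gamma u_i/4-2U>2R/\delta ,$$
which contradicts condition 3.

So $a^*$ is known by round $u_B$. Each later play of another known action adds at least $\gamma$ to $S_t(a^*)$. Therefore $\gamma D_T\le2R/\delta+2(u_B+U)$, which gives the exponent $B$.

**Upper bound with elimination.** Define $Q_t$ as in the proof of Theorem 1, but never overwrite the reward of an exploration sample. The exploration coin is now part of the outcome, so $q_t\ge\mu^*-5\gamma/8$. Take $\beta=\gamma/4$. On $\mathcal E$, only plays of unknown actions can be exceptional.

With probability at least $1-\delta$, median elimination succeeds at $a^*$. Outside exploration, the follower then makes at most $W=O(B\Delta^{-2}\log(1/\delta))$ mistakes against $a^*$. So $\Lambda_t\le W\log(2/\gamma)$ for all $t$, and Lemma 2 gives the exponent $\sqrt B/\Delta$.

**Lower bound.** Let $G_b$ be the game of Table 1 with hidden response $b$. The follower's rewards at $a_2$ are Bernoulli. At $a_1$ it receives $1/4$ for $b_1$ and $0$ otherwise. Take $J=\lfloor\chi/200\rfloor$.

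Fix the leader's coins in $\mathcal G$. Consider play through block $J$, truncated at $T$, with the tests of Audit disabled. The leader's actions then form a fixed sequence, and real play agrees with this play until a block fails.

Let $\mathbb P_b$ be the law of the follower's observations and responses in $G_b$. Let $\mathbb P_0$ be the same law when every response to $a_2$ has follower mean $1/2$. Let $H_b$ be the event that, in some completed block $j\le J$, fewer than $3j$ probes are answered by responses other than $b$.

A completed block has at least $40j$ probes, so it can witness $H_b$ for at most one $b$. Thus $\sum_b\mathbb P_0(H_b)\le J$.

Let $N_b$ count the plays of $(a_2,b)$, so that $\sum_bN_b\le320J^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_b\le4\Delta^2\,\mathbb E_0N_b .$$
By the inequalities of Pinsker and Jensen,
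$$\frac1B\sum_b\mathbb P_b(H_b)\le\frac JB+\sqrt{\frac{640\Delta^2J^2}B}<0.14 .$$
Now average over the leader's coins. For some $b$, with probability at least $0.85$ in $G_b$, the event $\mathcal G$ holds and none of the first $J$ blocks fails. Lemma 3 gives (L). ∎

## Appendix C: Proof for Section 6

**Lower bound.** In $G_b$, the pair $(a_2,b)$ is both the equilibrium and the best manipulation, with the required gaps. Take $J=\lfloor\sqrt B/50\rfloor$, fix coins in $\mathcal G$, and disable the tests as before.

Consider a reference game in which every response to $a_2$ gives the leader $0$ and the follower a Bernoulli$(1/2)$ reward. Play in $G_b$ can be coupled to agree with the reference play until $(a_2,b)$ is first chosen. In the first $J$ blocks, the reference play uses at most $320J^2$ responses to $a_2$. For a uniformly random $b$, the two plays therefore separate with probability at most $320J^2/B<0.13$.

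If they do not separate, every probe returns $0$ and no block fails. Averaging and applying Lemma 3 gives (L) for some $b$.

For the upper bound, we show that promotion reveals only $O(B\log(2/\gamma))$ evidence against $a^*$, however many samples it uses. The next lemma uses Cover's (1991) portfolio bound, in the manner of Agrawal et al. (2021).

**Lemma 5.** *With probability at least $1-2\delta$, the index of $b^*$ at $a^*$ always satisfies $I_{b^*}\ge\mu^*-\gamma/4$.*

*Proof.* Put $y=\mu^*-\gamma/4$, and let
$$p_k(\rho)=\prod_{i\le k}\Big(1-\rho+\rho\,\frac{1-X_i}{1-y}\Big).$$
This is a nonnegative combination of the functions $\rho^i(1-\rho)^{k-i}$. Each of them has maximum at most $\binom ki^{-1}$ on $[0,1]$, which is $k+1$ times its integral. Hence $\max_\rho p_k\le(k+1)\int_0^1p_k\,d\rho$.

The integral is a nonnegative supermartingale starting at $1$, because $\mathbb EX_i\ge y$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. In that case $e_{b^*}(y)\le\ell$ for all $k\le n_0$.

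By the maximal form of Hoeffding's inequality, the empirical mean exceeds $y$ for all $k\ge n_0$, except with probability $e^{-n_0\gamma^2/8}\le\delta$. Whenever it exceeds $y$, Jensen's inequality gives $e_{b^*}(y)=0$. ∎

**The alternative laws.** Put $z=\mu^*-\gamma/2$. Fix a response $b$, let $X$ be the leader's reward at $(a^*,b)$, and let $Y=(1-X)/(1-z)$. Choose $\rho_b\in[0,1]$ maximizing $\mathbb E\log(1-\rho+\rho Y)$, and put $f_b=1-\rho_b+\rho_bY$. The first-order conditions in the directions $\rho=0$ and $\rho=1$ give
$$\mathbb E[1/f_b]\le1,\qquad\mathbb E[Y/f_b]\le1 .$$

Reweight the law of a placeholder outcome with response $b$ by $1/f_b$. Put the missing mass on such an outcome with leader reward $1$, where $Y=0$. This is the tilting of Honda and Takemura (2010). Under the new law $\mathbb EY\le1$, so the leader's mean is at least $z$. The density of the old law with respect to the new one is at most $f_b$.

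While $a^*$ is unknown, obtain $Q_t$ from $P_t(\cdot\mid a^*)$ by changing its placeholder part in this way and leaving its exploration part unchanged. Then $q_t\ge\mu^*-5\gamma/8$. Once $a^*$ is known, let $Q_t=P_t(\cdot\mid a^*)$.

Work on the event of Lemma 5. Whenever promotion chooses $b$ at $a^*$, we have $I_b\ge I_{b^*}>z$, and hence $e_b(z)\le\ell$. So the earlier placeholder samples of $b$ contribute at most $\ell$ to $\Lambda_t$ in total. The new sample adds at most $\log(1/(1-z))\le\log(2/\gamma)$. Summing over responses gives, for all $t$,
$$\Lambda_t\le B\big(\ell+\log(2/\gamma)\big)\le W\log(8/\gamma),\qquad W=CB .$$
With this $W$, set
$$M=\frac{R+U}\delta\,(8/\gamma)^{12\sqrt W}.$$
From now on, also assume $\mathcal E$ and the conclusion of Lemma 2 with $\beta=\gamma/4$.

**Upper bound for the equilibrium.** Known actions other than $a^*$ have mean at most $\mu^*-\gamma$, and $q_t\ge\mu^*-5\gamma/8$ in every round. So at most $U$ rounds are exceptional. Lemma 2 gives $D_T\le M$, which is (U).

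**Upper bound for the best manipulation.** Set $t^*=\lceil M+U\rceil+1$. We may assume $T>t^*$. Every known action $a\ne a^*$ answered by its estimated worst response has mean at most $\mu^*-\gamma+2\varepsilon\le\mu^*-7\gamma/8$.

*Step 1: $a^*$ is known by the deadline.* Otherwise $a^*$ has been played at most $U$ times, so $D_{t^*}\ge t^*-U>M$. But at most $U$ rounds up to $t^*$ are exceptional, so Lemma 2 gives $D_{t^*}\le M$.

*Step 2: some action known by the deadline has $\min_b\mu_l(a,b)\ge v-\gamma/2$.* Let $a^\circ$ attain the maximum defining $v$, so that $m_t(a^\circ)\ge v$ in every round. If the claim fails, all but $U$ rounds up to $t^*$ have $m_t(a_t)\le v-\gamma/2+2\varepsilon\le v-\gamma/4$. Then
$$S_{t^*}(a^\circ)\ge\gamma t^*/4-2U>2R/\delta .$$
By Lemma 1 this has probability at most $\delta$, and we exclude it.

*Step 3: the follower selects $(a^*,b^*)$.* Step 2 gives $v-\gamma/2-\varepsilon\le\hat v\le v+\varepsilon$. Since $\mu^*\ge v$, we have $\hat\mu_l(a^*,b^*)\ge\hat v-2\varepsilon$, so the target pair is eligible. A pair with $\mu_l\le v-\gamma$ has $\hat\mu_l\le\hat v-3\gamma/8$, so it is not eligible. Every other pair is worse for the follower by at least $\Delta>2\varepsilon$, so it is not selected.

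After the deadline, $m_t(a^*)=\mu^*$, and every play of another known action adds at least $\gamma/2$ to $S_t(a^*)$. Hence
$$\gamma D_T/2\le2R/\delta+2(t^*+U),$$
which gives (U) with $\chi=\sqrt B$. ∎
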